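# Listing the Lightest Cuts of an Undirected Graph in Logarithmic Space, and Other Ramifications of Counting Cuts by Rank

Claude

*Autonomous unpublished manuscript*

**Abstract** We show that the $K$ lightest cuts of a connected undirected graph, with positive integer weights written in binary, can be listed deterministically in space $O(\log \ell+\log K)$, where $\ell$ is the length of the input. The dependence on $K$ is optimal. The same bound holds for $r$-way cuts for every fixed $r$; for $r\ge 3$ we know of no earlier algorithm whose running time is even polynomial in $\ell$ and $K$. For polynomially bounded $K$ these problems are therefore in $\mathcal{NC}$. The algorithm builds polynomially many contractions of the graph, each with $O(1+\log K)$ vertices, so that each of the $K$ lightest cuts survives in one of them. It extends to a fixed number of simultaneous budgets and to hypergraphs with edges of bounded size. We also prove that at most $(4nK)^{2\alpha}$ two-way cuts of an $n$-vertex graph are within a factor $\alpha$ of the $K$-th lightest. The case $K=1$ is Karger's cut counting theorem, with the same exponent.

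## 1 Introduction

Our subject is the problem of ranking the cuts of a graph. Let $G=(V,E)$ be a connected undirected graph with $n$ vertices, $m$ edges and positive integer weights $w_e$. Parallel edges are merged, and $\ell$ denotes the length of the input in bits. For $2\le r\le n$, an *$r$-way cut* is a partition of $V$ into $r$ nonempty sides. The *weight* $w(P)$ of a partition $P$ is the total weight of the edges joining different parts. The *rank* of a number $x$ is one plus the number of $r$-way cuts of weight less than $x$, and the rank of a cut is the rank of its weight. We wish to list the cuts of rank at most $K$. These are the $K$ lightest cuts together with any that tie with the last of them. Throughout, $\log$ has base 2.

**1.1 Previous Work.** Karger [Kar93] introduced random contraction and used it to place the weighted min-cut problem in $\mathcal{RNC}$. He showed that only $O(n^{2\alpha})$ cuts are within a factor $\alpha$ of the minimum. For constant $\alpha$ and $r$, he listed all $\alpha$-approximate minimum $r$-way cuts in $\mathcal{RNC}$. Karger and Motwani [KM97] later gave deterministic $\mathcal{NC}$ algorithms. The counting bounds have been sharpened in [Kar00, CX26], and for multi-way cuts in [GHLL22].

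All of these results measure a cut by its *value* relative to the minimum. They say little about a graph whose second cut is far heavier than its first. A separate line of work measures a cut by its *rank*. Hamacher, Picard and Queyranne [HPQ84], Vazirani and Yannakakis [VY92], and Yeh, Wang and Su [YWS10] list two-way cuts in order of weight with polynomial delay. Karger observed that his counting bounds and those of [VY92] are incomparable.

The ranking algorithms fix the sides of some vertices and then compute a max-flow. This approach meets two obstacles. First, weighted max-flow is $\mathcal P$-complete [GSS82], so it gives neither a fast parallel algorithm nor a small-space one. Second, for $r\ge3$ the corresponding subproblem is the $\mathcal{NP}$-hard multiterminal cut problem [DJP+94].

Reingold [Rei08] decides undirected connectivity in logarithmic space. We have found no published logarithmic-space bound for min-cuts. The announced equality $\mathcal L=\mathcal{BPL}$ [OAI26] does not directly supply one, because a small-space connectivity test on a random subgraph reads each random bit many times. The recent derandomization of contraction in [CXZ26] concerns sequential time. Figure 1 compares these results with ours.

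| cuts to be listed ($r$ fixed) | previous work | new (deterministic) |
|---|---|---|
| within a constant factor of the minimum | $\mathcal{RNC}$ [Kar93], $\mathcal{NC}$ [KM97] | space $O(\log\ell)$ |
| $K$ lightest, $r=2$ | time $K\cdot\mathrm{poly}(\ell)$ [VY92, YWS10] | space $O(\log \ell K)$ |
| $K$ lightest, $r\ge3$ | no $\mathrm{poly}(\ell,K)$ time bound known to us | space $O(\log \ell K)$ |

Figure 1: Bounds for Listing Light Cuts

**1.2 New Results.** Our main result is the following.

**THEOREM 1.1.** *Given a connected undirected graph with positive integer weights, and given $r$ and $K$, a deterministic algorithm lists all $r$-way cuts of rank at most $K$, in order of weight, in space*
$$O(\log\ell+r\log n+\log r\,\log K).$$

Section 2 proves the structural fact behind it. For fixed $r$, if $x$ has rank $K$, then every partition of weight $O(x)$ survives in one of $(nK)^{O(1)}$ explicit contractions of $G$ with $O(1+\log K)$ vertices. Section 3 turns this into Theorem 1.1. Section 4 draws the consequences for parallel computation and for $s$-$t$ min-cuts.

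Section 5 treats other objectives, including several budgets and hypergraph cuts. Section 6 uses a separate argument to prove a counting theorem that takes account of both rank and value. It also shows that a Gomory–Hu tree predicts the number of light cuts at every scale. Section 7 considers partitions with an unbounded number of sides.

Several ingredients are borrowed.

- Karger and Motwani [KM97] draw pairwise independent samples along an expander walk and keep those that miss the target cut.
- The reweighting in Lemma 2.1 is the maximum-entropy distribution on spanning trees [AGM+10]. Leverage scores are used to analyze sampling with limited independence in [DMVZ20, PVZ26].
- Lemma 2.2 is a matrix form of the expander hitting bound [AKS87], in the spirit of [WX08, GLSS18].
- The nested partitions in Section 2.2 are taken from the principal partition of a graph [Nar91].

The step that links these tools to ranking is Lemma 2.4. It bounds each level of the principal partition in terms of rank, and the bound grows only as fast as sampling contracts that level.

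## 2 Contraction Along a Walk

We describe the algorithm abstractly here and postpone its space requirements to Section 3. It has two parameters, a weight scale $X$ and a walk length $T$.

Number the edges $1,\dots,m$, and let $M$ be a prime with $8m\le M\le16m$. A *seed* is a pair $z=(a,b)\in\mathbb Z_M^2$. Its *block* is the edge set
$$B_z=\Big\{e:\ (ae+b)\bmod M<\frac{Mw_e}{8X}\Big\}.$$
For a uniform seed, the events $e\in B_z$ are pairwise independent. Their probabilities $p_e$ satisfy
$$\min\Big(1,\frac{w_e}{8X}\Big)\le p_e\le\frac{w_e}{8X}+\frac1M. \tag{1}$$

The Margulis–Gabber–Galil graph is an undirected 8-regular graph on $\mathbb Z_M^2$ whose neighbor functions are affine maps. Its nontrivial normalized eigenvalues are at most $5\sqrt2/8$ in absolute value [HLW06, Section 8]. We call its sixth power *the expander*. It has constant degree, and its nontrivial normalized eigenvalues are at most $1/2$ in absolute value. The algorithm appears in Figure 2.

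```
for every walk z_1, ..., z_T in the expander
    for every subset I of {1, ..., T}
        let F be the union of the blocks of the seeds z_i, i in I
        output the graph G/F obtained by contracting F
```

Figure 2: The Walk Algorithm

The Walk Algorithm has $n^{O(1)}2^{O(T)}$ outputs. We say that a partition *survives* in $G/F$ if no edge of $F$ joins two of its parts. It is then also a partition of the vertices of $G/F$.

**THEOREM 2.1.** *Let $x>0$ have rank at most $K$ among $r$-way cuts. Let $\alpha\ge1$ be an integer, let $x\le X\le\alpha x$, and put*
$$T=1+1024\,\alpha\,\big(r\lceil\log n\rceil+2\lceil\log K\rceil\big).$$
*Every partition of $V$ of weight at most $X$, with any number of parts, survives in some output of the Walk Algorithm that has at most $25\alpha(r+2\log K)$ vertices.*

The rest of this section proves the theorem. Fix the partition, and let $D$ be the set of edges joining different parts, so that $w(D)\le X$. Call a seed *clean* if its block misses $D$. By (1),
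$$\sum_{e\in D}p_e\le\frac14. \tag{2}$$
Take a random walk with a uniform starting point, and let $F$ be the union of the blocks of its clean seeds. The partition survives in $G/F$, which is one of the outputs. It is therefore enough to bound the expected number of connected components of $(V,F)$.

**2.1 A Single Scale.** We first consider graphs whose components are well connected. Call a weighted multigraph *$\sigma$-solid* if, in each of its components, every two-way cut has weight at least $\sigma$. For symmetric matrices, $A\succeq B$ means that $A-B$ is positive semidefinite.

**LEMMA 2.1.** *Let $H$ be $\sigma$-solid, with $N$ vertices and $c$ components. There are vectors $v_e\in\mathbb R^{N-c}$, one for each edge, such that*

1. *$\sum_e v_ev_e^{\top}=I$;*
2. *$\|v_e\|^2\le\min(1,4w_e/\sigma)$;*
3. *if the spanning subgraph with edge set $A$ has $k$ components, then the vectors $v_e$ with $e\in A$ span a space of dimension $N-k$.*

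*Proof.* By taking direct sums we may assume that $H$ is connected and $N\ge2$. Let $b_e$ be the signed incidence vector of $e$ with the coordinate of one fixed vertex removed. For a nonnegative vector $y$ indexed by the edges, put
$$\Delta(y)=\sum_e \exp(-y_e)\,b_eb_e^\top,\qquad \phi(y)=\ln\det\Delta(y)+\frac4\sigma\sum_e w_ey_e .$$

Let $k_\theta$ be the number of components formed by the edges with $y_e\le\theta$. If $k_\theta\ge2$, each of these components has boundary weight at least $\sigma$. The edges with $y_e>\theta$ then have total weight at least $k_\theta\sigma/2$. Hence a minimum spanning tree for the lengths $y$ has length
$$\int_0^\infty(k_\theta-1)\,d\theta\le\frac2\sigma\sum_e w_ey_e .$$
By the matrix-tree theorem, $\ln\det\Delta(y)$ is at least the negative of this length. Thus $\phi(y)\ge(2/\sigma)\sum_e w_ey_e$, and $\phi$ attains a minimum on the nonnegative orthant.

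At that minimum, set $v_e=\exp(-y_e/2)\,\Delta(y)^{-1/2}b_e$. Property 1 is immediate, and it implies $\|v_e\|\le1$. Optimality gives
$$0\le\frac{\partial\phi}{\partial y_e}=-\|v_e\|^2+\frac{4w_e}\sigma,$$
which completes property 2. Property 3 holds for the $b_e$. It is unchanged by nonzero scalings and by an invertible linear map. ∎

**LEMMA 2.2.** *Assign to each seed $z$ an orthogonal projection $\Pi_z$ of $\mathbb R^d$. Suppose that $\mathbf E_z[\Pi_z]\succeq\gamma I$ for a uniform seed. Then a random walk of $T\ge2$ seeds satisfies*
$$\mathbf E\Big[\dim\bigcap_{i=1}^T\ker\Pi_{z_i}\Big]\le d\,(1-\gamma/2)^{T-1}.$$

*Proof.* Let $Q_z=I-\Pi_z$ and $R=Q_{z_T}\cdots Q_{z_1}$. The matrix $R$ fixes every vector in the common kernel. The dimension of that kernel is therefore at most
$$\|R\|_F^2=\langle u,(R\otimes R)u\rangle,$$
where $u=\sum_i \mathbf e_i\otimes \mathbf e_i$ has squared norm $d$.

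Consider functions from seeds to $\mathbb R^d\otimes\mathbb R^d$, with the inner product averaged over seeds. We use three operators on this space:

- $\mathbf Q$ multiplies the value at $z$ by $Q_z\otimes Q_z$;
- $\mathbf A$ averages over neighbors in the expander;
- $\mathbf J$ averages over all seeds.

Both $\mathbf Q$ and $\mathbf J$ are orthogonal projections. Regarding $u$ as a constant function, we have
$$\mathbf E\|R\|_F^2=\langle u,(\mathbf{QAQ})^{T-1}u\rangle\le d\,\|\mathbf{QAQ}\|^{T-1}.$$

The eigenvalue bound lets us write $\mathbf A=(\mathbf J+\mathbf C)/2$ with $\|\mathbf C\|\le1$. Since $0\preceq Q_z\otimes Q_z\preceq Q_z\otimes I$,
$$\|\mathbf{QJQ}\|=\|\mathbf{JQJ}\|=\big\|\mathbf E_z[Q_z\otimes Q_z]\big\|\le\big\|\mathbf E_z[Q_z]\big\|\le1-\gamma .$$
Hence $\|\mathbf{QAQ}\|\le1-\gamma/2$. ∎

Now let $H$ be a multigraph whose edges are distinct edges of $E\setminus D$ with their original weights, possibly with endpoints identified. The *excess* of $F$ in $H$ is the number of components of $(V(H),F\cap E(H))$ minus the number of components of $H$.

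**LEMMA 2.3.** *If such a graph $H$ has $N$ vertices and is $\sigma$-solid with $0<\sigma\le X$, then the expected excess of $F$ in $H$ is at most*
$$N\exp\Big(-\frac{(T-1)\,\sigma}{128X}\Big).$$

*Proof.* Take the vectors of Lemma 2.1. Put $A_e=v_ev_e^\top$ and
$$\Lambda_z=\sum_{e\in B_z\cap E(H)}A_e/p_e .$$
Let $\Pi_z$ be the projection onto the range of $\Lambda_z$ if $z$ is clean, and zero otherwise. By property 3, the excess equals $\dim\bigcap_i\ker\Pi_{z_i}$. We bound $\mathbf E_z[\Pi_z]$ from below using two moments.

For $e\notin D$, pairwise independence and (2) give $\Pr[z\text{ clean}\mid e\in B_z]\ge3/4$. Therefore
$$\mathbf E_z[1_{z\text{ clean}}\,\Lambda_z]\succeq\tfrac34 I .$$

Let $\rho=32X/\sigma$, so that $\rho\ge32$. By (1) and property 2, we have $\|v_e\|^2/p_e\le\rho$. Pairwise independence and the identity $A_e^2=\|v_e\|^2A_e$ give
$$\mathbf E_z[\Lambda_z^2]=I-\sum_eA_e^2+\sum_e A_e^2/p_e\preceq(1+\rho)I .$$

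For any $a>0$, the function $2at-a^2t^2$ is at most 1 and vanishes at $t=0$. Applying it to the eigenvalues of $\Lambda_z$ shows that, for every seed,
$$\Pi_z\succeq2a\,1_{z\text{ clean}}\,\Lambda_z-a^2\Lambda_z^2 .$$
With $a=3/(4(1+\rho))$ we obtain
$$\mathbf E_z[\Pi_z]\succeq\frac9{16(1+\rho)}I\succeq\frac1{2\rho}I=\frac{\sigma}{64X}I .$$
Now apply Lemma 2.2. ∎

**2.2 All Scales at Once.** The graph $G-D$ need not be solid at any useful scale. We will divide it into solid layers, and use the rank of $x$ to show that the weakly connected layers are small. Write $w'(P)$ for the weight of a partition in $G-D$, and $|P|$ for its number of parts.

**LEMMA 2.4.** *Let $i\ge r-1$ be an integer and let $\sigma=x/(8i)$. If a partition $P$ satisfies $w'(P)\le\sigma|P|$, then $|P|\le8\alpha\, i\,K^{1/i}$.*

*Proof.* We may assume $|P|>8\alpha i$. Then $X\le\alpha x<\sigma|P|$, so $w(P)<2\sigma|P|$. The boundary weights of the parts in $G$ sum to $2w(P)<4\sigma|P|$. More than half of the parts therefore have boundary weight less than $8\sigma=x/i$. Mark $s=\lceil|P|/2\rceil$ of these parts. Note that $s\ge i$ and that some part is unmarked.

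Any choice of $i$ marked parts gives an $r$-way cut, as follows. Make $r-2$ of the chosen parts into sides of their own. Merge the other chosen parts into one side, and let the remaining vertices form the last side. This cut has weight less than $x$. It determines the choice, since the last side is the one containing the unmarked parts.

Fewer than $K$ cuts have weight less than $x$, so $(s/i)^i\le\binom si<K$. Hence $|P|\le2s<2iK^{1/i}$. ∎

*Proof of Theorem 2.1.* Let $J\ge0$ be the least integer with $(r-1)2^J\ge\log K$. For $0\le j\le J$ put
$$i_j=(r-1)2^{J-j},\qquad\sigma_j=\frac x{8i_j}.$$
Thus $\log K\le i_0\le r+2\log K$, and $\sigma_0<\dots<\sigma_J\le X$.

Let $P_{-1}=\{V\}$. For $0\le j\le J$, let $P_j$ minimize $w'(P)-\sigma_j|P|$ among the refinements $P$ of $P_{j-1}$. Let $P_{J+1}$ be the partition into single vertices. Minimality has two consequences for $0\le j\le J$.

First, comparing $P_j$ with $P_{j-1}$ shows by induction that $w'(P_j)\le\sigma_j|P_j|$. Lemma 2.4 then gives
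$$|P_j|\le8\alpha\, i_jK^{1/i_j}. \tag{3}$$

Second, splitting a part of $P_j$ in two cannot lower the objective. So every such split cuts edges of $G-D$ of total weight at least $\sigma_j$.

Define the layer $H_j$ as follows. Its vertices are the parts of $P_{j+1}$. Its edges are the edges of $G-D$ that join different parts of $P_{j+1}$ inside one part of $P_j$. By the second consequence, $H_j$ is $\sigma_j$-solid and has exactly $|P_j|$ components. Let $\xi_j$ be the excess of $F$ in $H_j$.

In each layer choose a spanning forest of $F\cap E(H_j)$. It has $|P_{j+1}|-|P_j|-\xi_j$ edges. The union of these forests is a forest in $G$. Indeed, suppose it contained a cycle, and let $j$ be the least index of a layer used by the cycle. Contracting the parts of $P_{j+1}$ would leave a nonempty closed trail in the forest chosen for $H_j$, which is impossible. Counting edges, we find that $(V,F)$ has at most
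$$|P_0|+\sum_{j=0}^J\xi_j$$
components.

Since $i_0\ge\log K$, inequality (3) gives $|P_0|\le16\alpha i_0$. Since $\sigma_j/(128X)\ge1/(1024\alpha i_j)$, Lemma 2.3 and the choice of $T$ give
$$\mathbf E[\xi_j]\le|P_{j+1}|\,(n^rK^2)^{-1/i_j}.$$
For $j<J$, inequality (3) says that $|P_{j+1}|\le4\alpha i_jK^{2/i_j}$, so $\mathbf E[\xi_j]\le4\alpha i_j$. These terms sum to at most $8\alpha i_0$. For $j=J$ we have $\mathbf E[\xi_J]\le n\cdot n^{-r/(r-1)}\le1$.

The expected number of components is thus at most $24\alpha i_0+1\le25\alpha(r+2\log K)$. Some walk achieves this bound. ∎

The vectors $v_e$ and the partitions $P_j$ appear only in the analysis. The algorithm chooses its sets $F$ from the list of weights alone, without looking at the endpoints of any edge.

## 3 Implementation in Small Space

We use Reingold's theorem that connectivity between two vertices of an undirected graph can be decided in space $O(\log n)$ [Rei08]. We also use the standard facts that iterated addition, multiplication and comparison of binary integers take logarithmic space. Whenever a subroutine needs a bit of an intermediate result, we recompute that bit.

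*Proof of Theorem 1.1.* Let $S=\log\ell+r\log n+\log r\log K$. Take $T$ from Theorem 2.1 with $\alpha=2$, and put $k=50(r+2\lceil\log K\rceil)$. A *description* consists of:

- a power of two $X$ with $1\le X\le2w(E)$, stored by its exponent;
- a walk of $T$ seeds, stored as its first seed and its steps;
- a subset $I$ of $\{1,\dots,T\}$;
- a map from $\{1,\dots,k\}$ to $\{1,\dots,r\}$.

A description occupies $O(\log\ell+T+k\log r)=O(S)$ bits.

The first three items determine a set $F$. Number the components of $(V,F)$ in order of their least vertices. The description is *valid* if there are at most $k$ components and the map sends them onto $\{1,\dots,r\}$. A valid description defines an $r$-way cut.

Every cut of rank at most $K$ has a valid description. To see this, let $x$ be the largest weight of such a cut. Choose the power of two $X$ with $x\le X<2x$, and apply Theorem 2.1.

Given a description, we can test whether $e\in F$ by retracing the walk. Reingold's algorithm then tells whether two vertices lie in the same component. By looping over vertices we can count the components and find the number of the component of any vertex. Thus validity, the side of each vertex, and each bit of the weight of the cut are all computable in space $O(S)$.

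Order cuts by weight. Break ties by the lexicographic order of the $n\times n$ matrices that record which pairs of vertices share a side. Two described cuts can be compared in space $O(S)$, and two descriptions of the same cut compare as equal.

The algorithm stores a description of the last cut printed. It scans all descriptions for the least cut that is strictly greater, and prints that cut. After the $K$-th cut it continues only while the weight is unchanged. It also stops if no greater cut is described. The cuts of rank at most $K$ form an initial segment of the order and all of them are described, so exactly these cuts are printed. ∎

## 4 The Complexity of Ranking Cuts

**4.1 Time and Parallel Time.** A halting deterministic computation in space $S\ge\log\ell$ takes time $2^{O(S)}$. It can also be simulated by uniform circuits of size $2^{O(S)}$ and depth $O(S^2)$ [Bor77].

**COROLLARY 4.1.** *For fixed $r$, the $K$ lightest $r$-way cuts can be listed deterministically in time $(\ell K)^{O(1)}$, or in parallel time $O(\log^2\ell K)$ with $(\ell K)^{O(1)}$ processors.*

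The time bound also shows that the term $\log K$ in Theorem 1.1 is necessary. A machine that prints $K$ cuts takes at least $K$ steps, so it must have $2^{O(S)}\ge K$.

Vazirani and Yannakakis [VY92] show that, for fixed $k$, only polynomially many two-way cuts have the $k$-th smallest *distinct* weight. By Theorem 1.1, the cuts having the $k$ smallest distinct weights can therefore be listed in logarithmic space.

**4.2 Comparison to Other Cut Problems.** Karger asked whether his parallel result extends to $s$-$t$ min-cuts in undirected graphs. In general that problem is $\mathcal P$-complete [GSS82, PR75]. The next corollary shows that its space complexity is controlled by the rank of the answer, however large its value.

**COROLLARY 4.2.** *Fix $r$. A minimum $r$-way cut separating $r$ given terminals can be found in space $O(\log\ell K)$, where $K$ is its rank among all $r$-way cuts. The value of $K$ need not be known. In particular, this holds for $s$-$t$ min-cuts.*

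*Proof.* Run the algorithm with rank bounds $1,2,4,\dots$, and return the first listed cut that separates the terminals. ∎

Theorem 1.1 cannot be extended to directed graphs unless $\mathcal L=\mathcal P$, because the directed problem is already $\mathcal P$-complete for $K=1$ [Kar93].

## 5 Extensions of the Algorithm

**5.1 Other Cost Functions.** Theorem 2.1 tolerates a constant factor in the weight. We can use this to rank cuts *exactly* under any cost that is *approximately* a cut weight. Define the $f$-rank of a cut by using the cost $f$ in place of $w$.

**THEOREM 5.1.** *Let $a$ be a positive integer. Let $f$ be an integer-valued cost on $r$-way cuts, computable in logarithmic space from the input and the cut, with $w(P)\le f(P)\le a\,w(P)$. The cuts of $f$-rank at most $K$ can be listed in order of cost in space*
$$O\big(\log\ell+a(r\log n+\log r\log K)\big).$$

*Proof.* Let $y$ be the largest cost of a cut of $f$-rank at most $K$, and put $x=y/a$. Every cut of weight less than $x$ has cost less than $y$, so $x$ has rank at most $K$.

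Let $X$ be the power of two with $y\le X<2y$. Then $x\le X\le2ax$, and every required cut has weight at most $X$. Repeat the proof of Theorem 1.1 with $\alpha=2a$ and $k=50a(r+2\lceil\log K\rceil)$. Let $X$ range up to $2a\,w(E)$, and compare cuts by $f$. ∎

The same choice of parameters, with $K=1$ and $x$ the minimum weight, describes every cut within a factor $a$ of the minimum. This gives the first row of Figure 1.

**COROLLARY 5.1.** *Fix $r$ and $b$. In a connected hypergraph with positive integer weights and hyperedges of size at most $b$, the $K$ lightest $r$-way cuts can be listed in space $O(\log\ell K)$.*

*Proof.* Let $g(P)$ be the total weight of the hyperedges that meet more than one side. Replace each hyperedge by a star on its vertices, giving every star edge the weight of the hyperedge. In the resulting graph, $g\le w\le(b-1)g$. Apply Theorem 5.1 with $f=(b-1)g$ and $a=b-1$. ∎

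**5.2 Several Budgets.** Suppose each edge has $d$ nonnegative integer costs $w^1_e,\dots,w^d_e$, not all zero. Given positive integer budgets $x_1,\dots,x_d$, call a cut *feasible* if $w^i(P)\le x_i$ for all $i$. For fixed $d$, Armon and Zwick [AZ06] find a feasible two-way cut in polynomial time by summing the scaled costs. The same reduction now lists all feasible cuts.

**COROLLARY 5.2.** *Fix $r$ and $d$. If there are $N$ feasible $r$-way cuts, they can be listed in space $O(\log\ell+\log(N+1))$, and hence in time polynomial in the input and the output.*

*Proof.* Let $c_i=\prod_{j\ne i}x_j$, and put
$$w=\sum_ic_iw^i,\qquad f(P)=d\max_ic_iw^i(P).$$
Then $w\le f\le dw$. A cut is feasible exactly when $f(P)\le d\prod_jx_j$.

Run the algorithm of Theorem 5.1 without printing, for $K=1,2,4,\dots$. Stop when it reaches an infeasible cut or produces fewer than $K$ cuts. This happens as soon as $K>N$, if not before. Then repeat the last run and print the feasible cuts. ∎

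## 6 Combinatorial Ramifications

Theorem 2.1 already implies that only $(nK)^{O(\alpha)}$ two-way cuts are within a factor $\alpha$ of the $K$-th lightest. We now obtain the exponent $2\alpha$ by comparing $G$ with a tree.

Let $\lambda(u,v)$ be the weight of a minimum $u$-$v$ cut. Gomory and Hu [GH61] showed that there is a weighted tree $\Gamma$ on $V$ with two properties:

- $\lambda(u,v)$ is the least weight on the path from $u$ to $v$ in $\Gamma$;
- deleting an edge of $\Gamma$ defines a cut of $G$ whose weight equals that of the deleted edge.

Let $\lambda_1,\dots,\lambda_{n-1}$ be the edge weights of $\Gamma$.

Fix an integer $q\ge2$ and a vertex $v_0$. A *coloring* is a map $V\to\mathbb Z_q$ that sends $v_0$ to 0. Its weight is the total weight of the edges whose ends differ in color. Let $N_G(x)$ count the colorings of weight at most $x$, and let $N_G^-(x)$ count those of weight less than $x$. For $q=2$ the colorings are the two-way cuts together with the constant coloring, so $N_G^-(x)$ is the rank of $x$ when $x>0$.

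If an edge of $G$ has ends of different colors, then so does some edge on the path between its ends in $\Gamma$. The edge of $G$ crosses the cut defined by that tree edge. So no coloring is heavier in $G$ than in $\Gamma$, and
$$N_\Gamma(x)\le N_G(x),\qquad N_\Gamma^-(x)\le N_G^-(x). \tag{4}$$

For the other direction we use the sum $Z_G(\beta)=\sum_\chi \exp(-\beta w(\chi))$ over all colorings. A coloring of a tree is determined by its differences along the edges, and so
$$Z_\Gamma(\beta)=\prod_i\big(1+(q-1)\exp(-\beta\lambda_i)\big).$$
The next proof combines a differential inequality, in the manner of Lomonosov and Polesskii's reliability bounds [LP72], with an estimate like the one Saran and Vazirani use for multi-way cuts [SV95].

**LEMMA 6.1.** *For all $\beta\ge0$, we have $Z_G(\beta)\le Z_\Gamma(\beta/2)$.*

*Proof.* For an edge $e=uv$ of $G$, write $\lambda_e=\lambda(u,v)$. For a threshold $\theta$, call two vertices equivalent if no cut of weight at most $\theta$ separates them. There are $1+\#\{i:\lambda_i\le\theta\}$ classes. We make two observations about them.

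First, contracting $e$ cannot increase the number of classes, and it decreases that number if $\lambda_e\le\theta$. Let $\lambda'_i$ be the tree weights for $G/e$. On a finite set of values, every nonnegative nonincreasing function $g$ is a nonnegative combination of threshold indicators. Hence
$$\sum_i g(\lambda_i')\le\sum_ig(\lambda_i)-g(\lambda_e). \tag{5}$$

Second, the tree edges of weight at most $\theta$ form a tree on the classes. Root this tree. Each nonroot class separates the ends of the edge to its parent, so its boundary in $G$ weighs at least as much as that edge. The edges of $G$ between classes are those with $\lambda_e\le\theta$, and each lies in two boundaries. Combining thresholds as before gives
$$\sum_ew_e\,g(\lambda_e)\ge\frac12\sum_i\lambda_i\,g(\lambda_i). \tag{6}$$

We now use induction on $n$, the case $n=1$ being trivial. Put $Y(\beta)=Z_\Gamma(\beta/2)$, $W=w(E)$, and $a(\lambda)=(q-1)\exp(-\beta\lambda/2)$. The induction hypothesis and (5), with $g=\ln(1+a)$, give
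$$Z_{G/e}\le \frac{Y}{1+a(\lambda_e)}.$$

The colorings in which the ends of $e$ agree are the colorings of $G/e$. Differentiating with respect to $\beta$ therefore yields
$$Z_G'=-\sum_ew_e(Z_G-Z_{G/e})\le-W(Z_G-Y)-Y\sum_ew_e\frac{a(\lambda_e)}{1+a(\lambda_e)} .$$
By (6), with $g=a/(1+a)$,
$$-Y\sum_ew_e\frac{a(\lambda_e)}{1+a(\lambda_e)}\le-\frac Y2\sum_i\lambda_i\frac{a(\lambda_i)}{1+a(\lambda_i)}=Y' .$$
Thus $\exp(W\beta)(Z_G-Y)$ is nonincreasing. It vanishes at $\beta=0$, where $Z_G=Y=q^{n-1}$. ∎

**LEMMA 6.2.** *For every $y>0$ there is a $\beta\ge0$ with*
$$\exp(\beta y)\,Z_\Gamma(\beta)\le4(q-1)\,n\,N_\Gamma^-(y).$$

*Proof.* Call a coloring *light* if its weight in $\Gamma$ is less than $y$, and *heavy* otherwise. If at least half of the colorings are light, take $\beta=0$.

Otherwise, give each coloring probability proportional to $\exp(-\beta\cdot\text{its weight in }\Gamma)$. As $\beta\to\infty$ this distribution concentrates on the constant coloring. By continuity we can choose $\beta$ so that the light colorings have probability $1/2$. Under this distribution the differences along the tree edges are independent.

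Draw two independent colorings, and change the first into the second one difference at a time, in a fixed order. Every intermediate coloring has the same distribution. With probability $1/4$ the first coloring is heavy and the second is light. In that case some step turns a heavy coloring into a light one, by changing a nonzero difference to zero.

For a given step, at most $(q-1)N_\Gamma^-(y)$ heavy colorings can be made light in this way. Each has probability at most $\exp(-\beta y)/Z_\Gamma(\beta)$. Summing over the $n-1$ steps proves the lemma. ∎

**THEOREM 6.1.** *For every $x>0$,*
$$N_\Gamma(x)\le N_G(x)\le4(q-1)\,n\,N_\Gamma(2x).$$

*Proof.* The first inequality is (4). For every $\beta\ge0$, Lemma 6.1 gives
$$N_G(x)\le\exp(2\beta x)Z_G(2\beta)\le\exp(2\beta x)Z_\Gamma(\beta).$$
Apply Lemma 6.2 with $y=2x$. ∎

The factor 2 in the threshold cannot be reduced. The unit-weight cycle has $\binom nx$ two-way cuts of each positive even weight $x$, and all its tree weights equal 2. For $q=2$ and fixed $x$ and $b$, we therefore have $N_\Gamma(bx)=O(n^{bx/2})$. If $b<2$ and $x$ is large, this is smaller than $N_G(x)$ by much more than a factor of $n$.

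**THEOREM 6.2.** *For $x>0$ and real $\alpha\ge1$,*
$$N_G(\alpha x)\le\big(4(q-1)\,n\,N_G^-(x)\big)^{2\alpha}.$$
*In particular, at most $(4nK)^{2\alpha}$ two-way cuts are within a factor $\alpha$ of the $K$-th lightest.*

*Proof.* Take $\beta$ from Lemma 6.2 with $y=x$. Since $Z_\Gamma(\beta)\ge1$,
$$N_G(\alpha x)\le\exp(2\alpha\beta x)Z_G(2\beta)\le\big(\exp(\beta x)Z_\Gamma(\beta)\big)^{2\alpha}.$$
Now use Lemma 6.2 and (4). ∎

For integer $\alpha$, the cycle shows that the exponent of $n$ is best possible. We make no such claim for the exponent of $K$.

## 7 Cuts With Many Sides

Theorem 2.1 preserves partitions with any number of parts, even when rank is measured among two-way cuts. It therefore applies to the *multicut* problem. There we are given a nonempty list of pairs of distinct vertices, and we seek a lightest partition that separates every pair.

**THEOREM 7.1.** *A minimum multicut can be found deterministically in time $(\ell K)^{O(1)}$, where $K$ is the rank of the optimum value among two-way cuts. The exponent does not depend on the number of pairs, and $K$ need not be known.*

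*Proof.* Take a guess $K'$. Run the Walk Algorithm with $r=2$, $\alpha=2$ and rank bound $K'$, for every power of two $X$ with $1\le X\le2w(E)$. Keep the outputs that have at most $100(1+\log K')$ vertices.

The weight of a partition is half the sum of the boundary weights of its parts. So on a graph with $k$ vertices, dynamic programming over subsets finds a lightest partition in which no part contains a listed pair, if there is one, in time $3^k\ell^{O(1)}$. Do this for each graph kept, and let $y$ be the best value found. The total time is $(\ell K')^{O(1)}$. By Theorem 2.1, the value $y$ is optimal whenever $K'\ge K$.

Try $K'=1,2,4,\dots$. Stop when a solution has been found and its value $y$ has rank at most $K'$, which Theorem 1.1 can test. This happens once $K'\ge K$. When it happens, the optimum is at most $y$ and so also has rank at most $K'$. Hence $y$ is optimal. ∎

## 8 Open Questions

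Our space bound is optimal in $K$, but the polynomials that it yields for time and processors have very large degree. The algorithm is not practical. For fixed $r\ge3$, can the $K$ lightest $r$-way cuts be listed with $K\cdot\mathrm{poly}(\ell)$ work? Can this be done in polylogarithmic parallel time?

The bound in Theorem 1.1 contains the product $\log r\log K$. It arises from trying every assignment of the contracted vertices to sides, and we do not know whether it is needed.

Corollary 5.2 counts the cuts that satisfy several edge budgets in time polynomial in their number. We have not been able to estimate that number in time polynomial in the input alone. Is there a fully polynomial approximation scheme for two-way cuts under any fixed number of edge budgets?
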